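# A SHORT ANALYSIS OF BLOCK PARAREAL PRECONDITIONERS FOR PARABOLIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a condition number bound for the block diagonal parareal preconditioner of Mathew, Sarkis and Schaerer. The setting is that of their analysis: a linear-quadratic parabolic control problem with a self-adjoint, coercive, time-independent spatial operator, discretized by the backward Euler method. Our bound is explicit and holds for all mesh sizes, all terminal weights and any positive number of parareal iterations. It implies their bound whenever the time step is not exponentially small, with a constant depending on the terminal weight. An example shows that their bound is false if either qualification is dropped.

**Key words.** parareal, preconditioners, optimal control, parabolic equations, saddle point systems

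**AMS subject classifications.** 49J20, 65F10, 65M55

## 1. Introduction.

Let $\Omega\subset\mathbb R^2$ be a polygonal domain and $(t_o,t_f)$ a time interval of length $T$. Let $\mathcal A:H_0^1(\Omega)\to H^{-1}(\Omega)$ be self-adjoint and coercive, and let $\mathcal B$ be bounded on $L^2(\Omega)$, both independent of time. A control $v$ determines a state $z$ through

$$z_t+\mathcal Az=\mathcal Bv,\qquad z(t_o)=y_o. \tag{1.1}$$

Given a target $\tilde y$ and weights $r>0$ and $s\ge0$, the control is chosen to minimize

$$\frac12\int_{t_o}^{t_f}\Big(\|z-\tilde y\|^2_{L^2(\Omega)}+r\|v\|^2_{L^2(\Omega)}\Big)dt+\frac s2\|(z-\tilde y)(t_f)\|^2_{L^2(\Omega)}. \tag{1.2}$$

Mathew, Sarkis and Schaerer [5, 7] reduce a discretization of this problem to a symmetric indefinite system with matrix $\mathbf H$. Their block diagonal preconditioner $\tilde{\mathbf P}$ is built from $n$ iterations of the parareal algorithm [4], with fine step $\tau$ and coarse step $\Delta T$; see [2] for a related inexact Krylov method. Their main result [5, Theorem 4.4] states that

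$$\operatorname{cond}(\tilde{\mathbf P}^{-1}\mathbf H)\le C\left(1+\frac{1+s/\tau}{r}\right)^{1/2}\frac{\gamma_{\max}}{\gamma_{\min}}. \tag{1.3}$$

Here cond is the ratio of the largest to the smallest modulus of an eigenvalue. After simplification, the constants [5, (4.13)–(4.14)] are

$$\gamma_{\max},\ \gamma_{\min}=1+4a\pm4\sqrt{a+a^2},\qquad a=\rho_n^2\min\Big\{\frac T\tau,\ \frac\tau4e^{2T\lambda_{\max}}\Big\}, \tag{1.4}$$

where $\rho_n\le e^{-n}$ is the parareal convergence factor (4.3), and $\lambda_{\max}$ is the largest eigenvalue of the discrete spatial operator. Since $\gamma_{\max}\gamma_{\min}=1-8a$, the bound has content only for $a<1/8$.

In this paper we prove that, for every $n\ge1$ and all values of the other parameters,

$$\operatorname{cond}(\tilde{\mathbf P}^{-1}\mathbf H)\le\sqrt{1+\mu}\;(1+\delta)^2\Big(1+\frac{\delta}{1-\rho_n}\Big)^2,\qquad \delta:=2\rho_n\sqrt{\frac{\Delta T+s}{\tau}}, \tag{1.5}$$

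with an explicit $\mu=O((1+s)/r)$. This implies (1.3) whenever $a<1/8$ and $\tau\ge2\sqrt T e^{-T\lambda_{\max}}$, with $C$ depending on the discretization only through mesh-independent bounds and on $s$ only through an upper bound for $s/T$. The restriction on $\tau$ says that the first entry of the minimum in (1.4) is the active one. It excludes only time steps that are exponentially small in $h^{-2}$, where $h$ is the spatial mesh size. Read with neither qualification, (1.3) is false, as we show in § 5.

The proof rests on one observation: the parareal error is a free decay from its values at the coarse times. If these values are measured by a sum of squares instead of a maximum, one estimate controls both the distributed and the terminal error. The coarse values can be recovered from the exact trajectory and also from the approximate one, so the triangle inequality gives both sides of a spectral equivalence. This replaces the two-part argument of [5, Theorem 4.1], its auxiliary parameter $\epsilon$ and the optimization over $\epsilon$. An energy estimate replaces the Gershgorin analysis and the mass matrix bounds of [5, §§ 2–3]. No external convergence theorem is invoked.

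Several ingredients are borrowed. The inverse inequality in (2.2), the propagation of the error inside a coarse interval and the eigenvalue relation behind Lemma 3.2 appear in [5]. The Toeplitz form of the parareal error is due to Gander and Vandewalle [3], and its estimation in $\ell^2$ is standard in multigrid reduction in time [1, 8]. The energy estimate is classical [9], as is the analysis of block diagonal preconditioners through spectral equivalence [6].

In § 2 we fix the discretization, and in § 3 we treat the preconditioner with exact solves. In § 4 we prove (1.5). In § 5 we deduce (1.3) and give the counterexamples. Statements and formulas quoted from [5] refer to its repository version.

## 2. The discretization and the saddle point system.

As in [5], we use conforming $\mathcal P_1$ elements for the state and $\mathcal P_0$ elements for the control, with dimensions $\hat q$ and $\hat p$. Let $M_h$ and $R_h$ be their mass matrices, and let $A_h$ and $B_h$ be the Galerkin matrices of $\mathcal A$ and $\mathcal B$. We write $|\cdot|$ for the $L^2(\Omega)$ norm, so that $|z|^2=z^TM_hz$ for states and $|u|^2=u^TR_hu$ for controls. For a block vector we put $|\mathbf x|^2:=\sum_j|x_j|^2$.

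The matrix $L:=M_h^{-1}A_h$ is self-adjoint in the $L^2(\Omega)$ inner product. Its extreme eigenvalues are $0<\lambda_{\min}\le\lambda_{\max}$, and coercivity bounds $\lambda_{\min}$ from below independently of $h$. Since $M_h^{-1}B_hu$ is the $L^2(\Omega)$ projection of $\mathcal Bu$, we have $|M_h^{-1}B_hu|\le b|u|$ with $b:=\|\mathcal B\|$.

Divide $[t_o,t_f]$ at the coarse times $T_k=t_o+k\Delta T$ into $\hat k\ge2$ intervals. Divide each of these into $\hat m$ steps of length $\tau$, and put $\hat l=\hat k\hat m$. The backward Euler evolution matrix $\mathbf E$ and the control matrices are

$$(\mathbf{Ez})_l:=(M_h+\tau A_h)z_l-M_hz_{l-1}\quad(1\le l\le\hat l,\ z_0=0),$$

$$\mathbf N:=-\tau I_{\hat l}\otimes B_h,\qquad \mathbf G:=r\tau I_{\hat l}\otimes R_h .$$

Consider the finite element valued functions $y(t)$ that vanish at $t_o$, are linear on each fine step, and may jump only at $T_1,\dots,T_{\hat k-1}$. We give them the norm

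$$\|y\|^2:=\int_{t_o}^{t_f}|y(t)|^2dt+s|y(t_f)|^2. \tag{2.1}$$

Let $\widehat{\mathbf K}$ be the Gram matrix of this norm in the nodal basis, and let $\mathbf K$ be its Gram matrix on the subspace of continuous functions. We identify functions with their nodal vectors. On a fine step with end values $y_0$ and $y_1$, direct integration gives $\int|y|^2dt=\frac\tau4|y_0|^2+\frac\tau3|y_1+\frac12y_0|^2$. With convexity for the upper bound, this yields

$$\frac\tau4|y_0|^2\le\int|y|^2dt\le\frac\tau2\big(|y_0|^2+|y_1|^2\big). \tag{2.2}$$

Eliminating the state and the multiplier from the discrete optimality conditions leaves a system for the control $\mathbf u$ with matrix $\mathbf G+\mathbf N^T\mathbf E^{-T}\mathbf K\mathbf E^{-1}\mathbf N$. Introducing $\mathbf w=-\mathbf E^{-T}\mathbf K\mathbf E^{-1}\mathbf{Nu}$ turns it into a system for $(\mathbf w,\mathbf u)$ with matrix

$$\mathbf H:=\begin{bmatrix}\mathbf A&\mathbf N\\ \mathbf N^T&-\mathbf G\end{bmatrix},\qquad \mathbf A:=\mathbf E\mathbf K^{-1}\mathbf E^T. \tag{2.3}$$

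## 3. The reduced system with exact solves.

We first bound the state in terms of the control.

**LEMMA 3.1.** *For every $\mathbf u$,*

$$\mathbf u^T\mathbf N^T\mathbf A^{-1}\mathbf N\mathbf u\le\mu\,\mathbf u^T\mathbf G\mathbf u,\qquad \mu:=\frac{b^2}{r\lambda_{\min}^2}\Big(1+\frac{s}{\tau+1/\lambda_{\min}}\Big).$$

*Proof.* Write $\lambda=\lambda_{\min}$ and $\mathbf z=-\mathbf E^{-1}\mathbf{Nu}$, so that the left side is $\|z\|^2$. Take the inner product of $z_l-z_{l-1}+\tau Lz_l=\tau M_h^{-1}B_hu_l$ with $2z_l$:

$$|z_l|^2-|z_{l-1}|^2+2\tau\lambda|z_l|^2\le2\tau b|u_l||z_l|\le\tau\lambda|z_l|^2+\frac{\tau b^2}{\lambda}|u_l|^2 .$$

Summing over $l$ gives

$$|z_{\hat l}|^2+\lambda\tau|\mathbf z|^2\le D:=\frac{b^2}{r\lambda}\,\mathbf u^T\mathbf{Gu}.$$

Hence $\tau|\mathbf z|^2\le D/\lambda$ and $|z_{\hat l}|^2\le D/(1+\lambda\tau)$. By (2.2), $\|z\|^2\le\tau|\mathbf z|^2+s|z_{\hat l}|^2$, and the claim follows. □

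**LEMMA 3.2.** *Let $\mathbf P:=\operatorname{blockdiag}(\mathbf A,\mathbf G)$ and $\mathcal H:=\mathbf P^{-1/2}\mathbf H\mathbf P^{-1/2}$. Then $\|\mathcal H\|_2\le\sqrt{1+\mu}$ and $\|\mathcal H^{-1}\|_2\le1$.*

*Proof.* Put $\mathbf X=\mathbf A^{-1/2}\mathbf N\mathbf G^{-1/2}$. Lemma 3.1 says that $\|\mathbf X\|_2^2\le\mu$. Since

$$\mathcal H=\begin{bmatrix}\mathbf I&\mathbf X\\ \mathbf X^T&-\mathbf I\end{bmatrix},\qquad \mathcal H^2=\begin{bmatrix}\mathbf I+\mathbf{XX}^T&\mathbf 0\\ \mathbf 0&\mathbf I+\mathbf X^T\mathbf X\end{bmatrix},$$

the symmetric matrix $\mathcal H$ has all its squared eigenvalues in $[1,1+\mu]$. □

## 4. The parareal approximation.

Define the propagators

$$\Phi:=(I+\tau L)^{-1},\qquad F:=\Phi^{\hat m},\qquad \Psi:=(I+\Delta T\,L)^{-1}.$$

Fix a right-hand side $\mathbf f$ and let $\mathbf z=\mathbf E^{-1}\mathbf f$. Marching the fine scheme $y_l=\Phi y_{l-1}+(M_h+\tau A_h)^{-1}f_l$ across $[T_{k-1},T_k]$ sends an initial value $Y$ to $FY+\sigma_k$, where $\sigma_k$ depends only on $\mathbf f$. The values $Z_k:=z(T_k)$ therefore satisfy $Z_k=FZ_{k-1}+\sigma_k$. The parareal iteration is

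$$Z_k^{i+1}=\Psi Z_{k-1}^{i+1}+(F-\Psi)Z_{k-1}^i+\sigma_k,\qquad Z_0^i=0,\quad Z_k^0=0. \tag{4.1}$$

After $n\ge1$ iterations, define $\hat z$ on each $[T_k,T_{k+1}]$ by marching the fine scheme from $Z_k^n$. Its nodal vector is denoted by $\mathbf E_n^{-1}\mathbf f$; the matrix $\mathbf E_n^{-1}$ is rectangular because $\hat z$ may jump.

Collect the values for $1\le k\le\hat k-1$ in block vectors $\mathbf Z$ and $\mathbf Z^i$. Let $\mathbf S$ be the shift $(x_1,x_2,\dots)\mapsto(0,x_1,\dots)$ on such vectors, and let $F$ and $\Psi$ act on each block. Subtracting (4.1) from the recurrence for $Z_k$ gives $\mathbf Z-\mathbf Z^{i+1}=\mathbf Q(\mathbf Z-\mathbf Z^i)$. Thus

$$\mathbf Z-\mathbf Z^n=\mathbf Q^n\mathbf Z,\qquad \mathbf Q:=(\mathbf I-\Psi\mathbf S)^{-1}(F-\Psi)\mathbf S. \tag{4.2}$$

The convergence factor is

$$\rho_n:=\sup_{0<\beta<1}\big(\beta-e^{1-1/\beta}\big)^n\sum_{j=n}^{\hat k-1}\binom{j-1}{n-1}\beta^{j-n}. \tag{4.3}$$

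*Remark 1.* Two conventions in [5] need comment. First, (4.1) is the iteration [5, (4.3)] with the fine and coarse bidiagonal matrices scaled to have identity diagonal blocks. This is the usual parareal method, and it is the one whose error recurrence [5, (4.19)] is analyzed there. Second, the sum in (4.3) is the Toeplitz norm occurring in [5, (4.20)]. It equals

$$\frac1{(n-1)!}\frac{d^{n-1}}{d\beta^{n-1}}\frac{1-\beta^{\hat k-1}}{1-\beta},$$

which is misprinted in [5, Lemma 4.3] with $n!$ for $(n-1)!$. Remark 3 covers the literal reading.

**LEMMA 4.1.** *For every $\mathbf x$, $|\mathbf Q^n\mathbf x|\le\rho_n|\mathbf x|$. Moreover, $\rho_n\le e^{-n}$.*

*Proof.* Expand in an orthonormal eigenbasis of $L$. For an eigenvalue $\lambda$, put $x=\lambda\Delta T$. On this mode $\Psi$ and $F$ act as $\beta=(1+x)^{-1}$ and $\varphi=(1+x/\hat m)^{-\hat m}$, and $e^{1-1/\beta}=e^{-x}\le\varphi\le\beta$. The binomial series gives

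$$\mathbf Q^n=(\varphi-\beta)^n\sum_{j\ge n}\binom{j-1}{n-1}\beta^{j-n}\mathbf S^j. \tag{4.4}$$

The shift has norm at most one and $\mathbf S^{\hat k-1}=\mathbf 0$, which proves the first claim. For the second, the sum in (4.3) is at most the full series $(1-\beta)^{-n}$, and

$$\frac{\beta-e^{-x}}{1-\beta}=\frac1x\int_0^xte^{-t}dt\le\frac1e .\qquad\square$$

The supremum of the last quotient is the constant $0.2984\ldots$ of [3], but we shall not need its value. From now on, let

$$\delta:=2\rho_n\sqrt{\frac{\Delta T+s}{\tau}},\qquad \delta':=\frac{\delta}{1-\rho_n}\le2\delta .$$

**THEOREM 4.2.** *For every $n\ge1$ and every $\mathbf f$, the trajectories $\mathbf z=\mathbf E^{-1}\mathbf f$ and $\hat{\mathbf z}=\mathbf E_n^{-1}\mathbf f$ satisfy*

$$(1+\delta')^{-1}\|z\|\le\|\hat z\|\le(1+\delta)\|z\|. \tag{4.5}$$

*Proof.* On $[T_k,T_{k+1}]$, both trajectories solve the fine scheme with the same data. Their difference at $T_k+j\tau$ is therefore $\Phi^j(Z_k-Z_k^n)$. Since $\Phi$ is a contraction, $|z-\hat z|\le|Z_k-Z_k^n|$ throughout this interval. Summing over $k$, including the terminal term, and using (4.2) and Lemma 4.1, we obtain

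$$\|z-\hat z\|\le\sqrt{\Delta T+s}\;|\mathbf Z-\mathbf Z^n|\le\rho_n\sqrt{\Delta T+s}\;|\mathbf Z|. \tag{4.6}$$

Next apply the left inequality of (2.2) on the first fine step after each $T_k$, once to $z$ and once to $\hat z$:

$$|\mathbf Z|\le\frac2{\sqrt\tau}\|z\|,\qquad |\mathbf Z^n|\le\frac2{\sqrt\tau}\|\hat z\|. \tag{4.7}$$

*Upper bound.* By (4.6) and (4.7), $\|z-\hat z\|\le\delta\|z\|$. Hence $\|\hat z\|\le(1+\delta)\|z\|$.

*Lower bound.* By (4.2) and Lemma 4.1, $(1-\rho_n)|\mathbf Z|\le|\mathbf Z^n|$. Now (4.6) and (4.7) give $\|z-\hat z\|\le\delta'\|\hat z\|$. Hence $\|z\|\le(1+\delta')\|\hat z\|$. □

In particular, $\mathbf E_n^{-T}\widehat{\mathbf K}\mathbf E_n^{-1}$ is positive definite. The preconditioner of [5] is

$$\tilde{\mathbf P}:=\operatorname{blockdiag}(\tilde{\mathbf A},\mathbf G),\qquad \tilde{\mathbf A}^{-1}:=\mathbf E_n^{-T}\widehat{\mathbf K}\mathbf E_n^{-1}.$$

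**THEOREM 4.3.** *In the setting of § 2, let $n\ge1$, $r>0$ and $s\ge0$. Every eigenvalue $\eta$ of $\tilde{\mathbf P}^{-1}\mathbf H$ satisfies*

$$(1+\delta')^{-2}\le|\eta|\le(1+\delta)^2\sqrt{1+\mu}.$$

*Consequently, (1.5) holds.*

*Proof.* We have $\|z\|^2=\mathbf f^T\mathbf A^{-1}\mathbf f$ and $\|\hat z\|^2=\mathbf f^T\tilde{\mathbf A}^{-1}\mathbf f$. Theorem 4.2 therefore gives, in the sense of quadratic forms,

$$(1+\delta')^{-2}\,\mathbf P^{-1}\le\tilde{\mathbf P}^{-1}\le(1+\delta)^2\,\mathbf P^{-1}.$$

Thus $\mathbf D:=\mathbf P^{1/2}\tilde{\mathbf P}^{-1/2}$ satisfies $\|\mathbf D\|_2\le1+\delta$ and $\|\mathbf D^{-1}\|_2\le1+\delta'$. The matrix $\tilde{\mathbf P}^{-1}\mathbf H$ is similar to $\tilde{\mathbf P}^{-1/2}\mathbf H\tilde{\mathbf P}^{-1/2}=\mathbf D^T\mathcal H\mathbf D$. By Lemma 3.2, this product has norm at most $(1+\delta)^2\sqrt{1+\mu}$, and its inverse has norm at most $(1+\delta')^2$. □

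*Remark 2.* For $s=0$ we have $\delta\le2e^{-n}\sqrt{\hat m}$. For fixed $n$ and $\hat m$, the condition number is then bounded independently of $h$, $\tau$, $T$ and the number of coarse intervals. For any $s$, the choice $n\ge\log\big(2\sqrt{(\Delta T+s)/\tau}\big)$ gives $\delta\le1$, and hence a condition number of at most $36\sqrt{1+\mu}$.

## 5. The earlier bound and its range of validity.

We now recover Theorems 4.1 and 4.4 of [5]. Put

$$C_0:=\max\{1,b/\lambda_{\min}\},\qquad \omega:=\frac{\Delta T+s}{T}\le1+\frac sT .$$

**COROLLARY 5.1.** *Let $a$, $\gamma_{\min}$ and $\gamma_{\max}$ be given by (1.4), and assume $\tau\ge2\sqrt Te^{-T\lambda_{\max}}$.*

*(i) If $\omega\le1$, in particular if $s=0$, then $\gamma_{\min}\|z\|^2\le\|\hat z\|^2\le\gamma_{\max}\|z\|^2$. If also $\gamma_{\min}>0$, then (1.3) holds with $C=C_0$.*

*(ii) For every $s\ge0$, if $\gamma_{\min}>0$, then (1.3) holds with $C=9(1+\omega)^2C_0$.*

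*Proof.* The assumption gives $a=\rho_n^2T/\tau$, so $\delta^2=4a\omega$. Also,

$$\sqrt{1+\mu}\le C_0\Big(1+\frac{1+s/\tau}{r}\Big)^{1/2}.$$

*Part (i).* Here $\delta\le2\sqrt a$, so $(1+\delta)^2\le1+4a+4\sqrt a\le\gamma_{\max}$. The lower bound is trivial unless $a<1/8$. In that case, $\delta\ge\rho_n$ gives $(1-\delta)\delta'\le\delta$, which is the inequality $(1+\delta')^{-1}\ge1-\delta$. Therefore

$$(1+\delta')^{-2}\ge(1-2\sqrt a)^2\ge\gamma_{\min}.$$

Now apply Theorems 4.2 and 4.3.

*Part (ii).* Since $a<1/8$, we have $\delta^2\le\omega/2$. Hence

$$(1+\delta)(1+\delta')\le1+3\delta+2\delta^2\le\tfrac52+\tfrac72\delta^2\le3(1+\omega).$$

Apply Theorem 4.3 and use $\gamma_{\max}/\gamma_{\min}\ge1$. □

*Remark 3.* If the misprinted $n!$ of Remark 1 is taken literally, $a$ is divided by $n^2$. Corollary 5.1 and its proof then hold with $\omega$ replaced by $n^2\omega$.

*Remark 4.* Theorem 4.3 also applies where (1.3) is empty. For example, [5, Table 5.7] uses $n=2$, $T=1$ and $\tau=1/512$. Taking $\beta=1/3$ in (4.3) gives $\rho_2>0.039$, so $a>0.77$ and $\gamma_{\min}<0$.

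The next result shows that the qualifications in Corollary 5.1 cannot be dropped.

**PROPOSITION 5.2.** *Let $\hat m\ge2$ and $1\le n\le\hat k-2$. Let $\beta$ and $\varphi$ be as in the proof of Lemma 4.1, with $\lambda=\lambda_{\min}$. Then*

$$\operatorname{cond}(\tilde{\mathbf P}^{-1}\mathbf H)\ge\max_{\mathbf f\ne\mathbf 0}\frac{\|\hat z\|^2}{\|z\|^2}\ge c^2\,\frac{\Delta T+s}{\tau},\qquad c:=\varphi(\beta-\varphi)^n\beta^{\hat k-2-n}>0 .$$

*Proof.* A triangulation has more triangles than interior vertices, so $\hat p>\hat q$ and $\mathbf{Nu}=\mathbf 0$ for some $\mathbf u\ne\mathbf 0$. Then $(\mathbf 0,\mathbf u)$ is an eigenvector of $\tilde{\mathbf P}^{-1}\mathbf H$ with eigenvalue $-1$. Testing the Rayleigh quotient with vectors $(\mathbf w,\mathbf 0)$ shows that the largest eigenvalue is at least

$$\max_{\mathbf w\neq\mathbf 0}\frac{\mathbf w^T\mathbf{Aw}}{\mathbf w^T\tilde{\mathbf A}\mathbf w}=\max_{\mathbf f\neq\mathbf 0}\frac{\mathbf f^T\tilde{\mathbf A}^{-1}\mathbf f}{\mathbf f^T\mathbf A^{-1}\mathbf f}.$$

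This proves the first inequality.

For the second, let $v$ be an eigenvector of $L$ for $\lambda_{\min}$ with $|v|=1$. Let $z$ equal $v$ at $T_1$ and vanish at all other fine nodes, and put $\mathbf f=\mathbf{Ez}$. Then $\|z\|^2=2\tau/3$ and $\mathbf Z=(v,0,\dots,0)$. By (4.2) and (4.4),

$$Z_{\hat k-1}-Z^n_{\hat k-1}=(\varphi-\beta)^n\binom{\hat k-3}{n-1}\beta^{\hat k-2-n}\,v .$$

On the last coarse interval $z$ vanishes, and $-\hat z$ is the free decay of this vector. Hence $|\hat z|\ge c$ there, and $\|\hat z\|^2\ge c^2(\Delta T+s)$. Finally, $c>0$ because $\varphi<\beta$ for $\hat m\ge2$. □

*Remark 5 (small time steps).* Take $s=0$, fix $h$, $r$, $T$, $\hat k$ and $1\le n\le\hat k-2$, and let $\tau\to0$. Then $\varphi\to e^{-\lambda_{\min}\Delta T}<\beta$, so $c$ has a positive limit and the condition number grows at least like $1/\tau$. However, $a\to0$ through the second entry in (1.4), so the right side of (1.3) stays bounded. Thus (1.3) fails without a restriction on $\tau$.

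*Remark 6 (large terminal weights).* Take $n=3$, $\hat k=5$ and $\hat m=2$, so that $a\le10e^{-6}<1/8$. Fix $r$, $T$ and any $h$, and let $s\to\infty$. The condition number grows at least linearly in $s$, while the right side of (1.3) with fixed $C$ is $O(\sqrt s)$. Thus $C$ must depend on $s$.

Both examples also violate the upper bound $\|\hat z\|^2\le\gamma_{\max}\|z\|^2$ of [5, Theorem 4.1], under either reading of $\rho_n$.

## 6. Conclusion.

For backward Euler discretizations with a self-adjoint, coercive, time-independent spatial operator, the analysis of the block parareal preconditioner reduces to an energy estimate, a geometric series and the inequalities (4.6)–(4.7). The resulting bound holds for every $n\ge1$ and needs no smallness assumption. It yields the bound of [5] unless the time step is exponentially small, with a constant depending on the terminal weight. Without these qualifications the earlier bound fails, while (1.5) remains valid.

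## REFERENCES

[1] V. A. Dobrev, Tz. Kolev, N. A. Petersson, and J. B. Schroder. Two-level convergence theory for multigrid reduction in time (MGRIT). *SIAM J. Sci. Comput.*, 39(5):S501–S527, 2017.

[2] X. Du, M. Sarkis, C. E. Schaerer, and D. B. Szyld. Inexact and truncated parareal-in-time Krylov subspace methods for parabolic optimal control problems. *Electron. Trans. Numer. Anal.*, 40:36–57, 2013.

[3] M. J. Gander and S. Vandewalle. Analysis of the parareal time-parallel time-integration method. *SIAM J. Sci. Comput.*, 29(2):556–578, 2007.

[4] J. L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps «pararéel». *C. R. Acad. Sci. Paris Sér. I Math.*, 332(7):661–668, 2001.

[5] T. P. Mathew, M. Sarkis, and C. E. Schaerer. Analysis of block parareal preconditioners for parabolic optimal control problems. *SIAM J. Sci. Comput.*, 32(3):1180–1200, 2010.

[6] T. Rusten and R. Winther. A preconditioned iterative method for saddlepoint problems. *SIAM J. Matrix Anal. Appl.*, 13(3):887–904, 1992.

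[7] M. Sarkis, C. E. Schaerer, and T. Mathew. Block diagonal parareal preconditioner for parabolic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XVII*, Lect. Notes Comput. Sci. Eng. 60, pages 409–416. Springer, 2008.

[8] B. S. Southworth. Necessary conditions and tight two-level convergence bounds for parareal and multigrid reduction in time. *SIAM J. Matrix Anal. Appl.*, 40(2):564–608, 2019.

[9] V. Thomée. *Galerkin Finite Element Methods for Parabolic Problems*. Second edition, Springer, Berlin, 2006.
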